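# Optimal convergence rate and long-time behavior of the MCMC generator for probabilistic learning under implicit constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Soize's probabilistic learning inference samples a Kullback–Leibler posterior with a dissipative Hamiltonian Itô equation, in which the implicit constraint function is replaced by a kernel regression of bandwidth $s$. The existing convergence theorem has no rate and is confined to bounded time intervals. The first part of this paper proves, under the same hypotheses, that the law of the generator converges in weighted total variation at rate $s^{2/3}$. For constraints of Hölder regularity $\beta$, the rate is $s^{\min(\beta-1/3,\,2)}$, with a logarithmic factor at $\beta=7/3$. For subquadratic constraints, the total variation bound extends to infinite time and to the invariant measures, without any convexity or spectral gap assumption. The second part uses explicit constraints to show that these exponents are optimal, and that long-time convergence can fail at quadratic growth.

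## 1. Introduction

*(i) The problem and earlier work.* Given a prior density and targets for the mean of a function $h^c$, the Kullback–Leibler minimum principle produces a posterior proportional to the prior times $\exp(-\lambda\cdot h^c)$. Soize [1] samples it with a dissipative Hamiltonian Itô stochastic differential equation (ISDE), that is, with underdamped Langevin dynamics. When each value of $h^c$ involves a boundary value problem, its gradient is unavailable. Extending [2], the method therefore replaces $h^c$ by a Nadaraya–Watson regression [3] on $N$ points.

Proposition 4 of [1] justifies this replacement. It states that, for $h^c$ of class $C^1$ with polynomially growing gradient, the surrogate generator converges in mean square on a bounded time interval. It gives no rate and does not compare the invariant measures. Its argument passes through the error of the surrogate gradient, for which these hypotheses give no power rate (Remark 1).

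General perturbation results do not settle these questions. Bounds for approximate drifts such as [4, 5] use the gradient error together with contraction or convexity. Bounds for surrogate posteriors [6, 7] concern the Gibbs measure alone, and need a bounded domain or integrability of the exponential of the surrogate. The closest tools measure the drift in a negative norm; see [8] for nondegenerate equations and [9, 10, 11] for kinetic ones. The pathwise estimate of [10, Theorem 4.1] and the well-posedness theory of [11] reach less than one third of a negative derivative in position. The estimate proved here, for laws and for forces depending only on position, reaches two thirds.

*(ii) Organization and novelties of the paper.* Section 2 sets the problem and defines the rate $\varepsilon_N$.

Section 3 contains the analysis. Proposition 1 is the stability estimate just mentioned, and Proposition 2 decomposes the error of the surrogate. **Proposition 3 is the main result.** It gives the rate $\varepsilon_N$ on bounded time intervals under the hypotheses of [1], and on the whole time axis for subquadratic constraints. It also recovers the mean-square statement of [1] in a stronger form. None of the propositions of [1] is used.

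Section 4 draws consequences for implementation. In Section 5, Proposition 4 proves matching lower bounds, and Proposition 5 shows that subquadratic growth cannot be relaxed to quadratic growth.

**Notations**

- $z=(u,v)\in\mathbb R^\nu\times\mathbb R^\nu$: position and velocity.
- $w(x)=1+|x|$.
- $\|\mu\|_q=\int w^q\,d|\mu|$, so that $\|\cdot\|_0$ is the total variation norm.
- $\Delta_yF(u,v)=F(u+y,v)-F(u,v)$.
- $C,c,k$: positive constants independent of $N$, which may change from line to line.
- $\Lambda$: a bound of the form $C(\log N)^C$, which may also change.

## 2. Setting the problem

### 2.1. Prior measure and hypothesis on the constraints

The prior is the Gaussian kernel density estimate of [1]. Its density is proportional to $e^{-\phi}$, where
$$\phi(u)=-\log\Big(\frac1{N_d}\sum_{j=1}^{N_d}e^{-|u-y_j|^2/(2s_0^2)}\Big),$$
and the $y_j$ and $s_0>0$ are fixed. Thus $\phi\ge0$ is smooth, its Hessian is bounded, and $\phi(u)=|u|^2/(2s_0^2)+O(w(u))$.

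**Hypothesis 1.** The function $h^c:\mathbb R^\nu\to\mathbb R^{n_c}$ is $C^1$, and $|\nabla h^c|\le Cw^m$ for some $m\ge1$. The multiplier $\lambda$ is interior to the admissible set $\{\lambda:\int e^{-\phi-\lambda\cdot h^c}<\infty\}$.

This is contained in Hypothesis 1 and Definition 2 of [1], and is assumed throughout. Put $g=\lambda\cdot h^c$ and $\mathcal V=\phi+g$, and let $p$ be the probability density proportional to $e^{-\mathcal V}$.

**Definition 1 (Regularity and rate).** Let $1\le\beta\le5/2$. Take $j=1$ if $\beta\le2$ and $j=2$ otherwise. We say that $g$ has regularity $\beta$ if $g\in C^j$, $|\nabla^jg|\le Cw^m$, and
$$|\nabla^jg(u+y)-\nabla^jg(u)|\le Cw(u)^m|y|^{\beta-j}\qquad(|y|\le1).$$
Hypothesis 1 alone gives $\beta=1$. For the bandwidth $s=s_N$ defined below, set
$$\kappa=\min(\beta-\tfrac13,\,2),\qquad \varepsilon_N=\begin{cases}s^\kappa,&\beta\ne7/3,\\ s^2\log(1/s),&\beta=7/3.\end{cases}$$

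### 2.2. Statistical surrogate model

**Definition 2 (Surrogate).** The *design* is a sequence $X_1,X_2,\dots$ of independent variables with density $p$. Let $\sigma$ be the diagonal matrix of empirical standard deviations of $X_1,\dots,X_N$. Let $\mathcal K$ be the centered Gaussian density with covariance $s^2\sigma^2$. Define
$$\hat g(u)=\frac{\sum_{i\le N}\mathcal K(X_i-u)\,g(X_i)}{\sum_{i\le N}\mathcal K(X_i-u)},\qquad\hat{\mathcal V}=\phi+\hat g .$$
The bandwidth $s$ is a constant multiple of $N^{-1/(\nu+\theta)}$, where
$$\theta>3\kappa-4/3.\tag{2.1}$$

The surrogate of [1] has the Silverman bandwidth, for which $\theta=n_c+4\ge5$. It therefore always satisfies (2.1).

### 2.3. Exact and surrogate generators

Fix $z_0=(u_0,v_0)$ and $\gamma>0$ (this is $f_0/2$ in [1]). For a potential $\Phi$, the ISDE for $Z=(U,V)$ is
$$dU=V\,dt,\qquad dV=-\nabla\Phi(U)\,dt-\gamma V\,dt+\sqrt{2\gamma}\,dW.\tag{2.2}$$
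Write $P_t^\Phi(z)$ for its transition probability, and $\Pi^\Phi$ for the probability measure proportional to $e^{-\Phi(u)-|v|^2/2}dz$. The notations $(Z,P_t,\Pi)$, $(\hat Z,\hat P_t,\hat\Pi)$ and $P_t^0$ refer to $\Phi=\mathcal V$, $\hat{\mathcal V}$ and $0$. The Wiener process $W$ is independent of the design, and all laws of generators are conditional on the design.

## 3. Mathematical analysis of the generator

**Definition 3 (Classes of potentials).** For $L,M\ge1$, let $\mathcal A=\mathcal A(L,M)$ be the set of $C^1$ functions such that
$$\Phi(u)\ge|u|^2/L-L,\qquad\Phi(0)\le L,\qquad|\nabla\Phi|\le Lw^M.$$
Let $\mathcal A_2$ be the subset on which also $\Phi\le Lw^2$. Put $H=\Phi(u)+|v|^2/2+L+1$. Then $cw^2\le H\le Cw^{M+1}$, and $H\le Cw^2$ on $\mathcal A_2$.

Call $\Phi$ *regular* if it is smooth and is a multiple of $|u|^2$ outside a compact set. Mollification and a cutoff at radius $n$ approximate any $\Phi\in\mathcal A$, in $C^1_{\rm loc}$, by regular potentials in a fixed class $\mathcal A(L',M)$. The same holds for $\mathcal A_2$. Up to the end of Proposition 1, constants are uniform over the class.

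**Lemma 1 (Basic properties).** *Let $\Phi\in\mathcal A$.*

*(a) Eq. (2.2) has a nonexplosive weak solution, unique in law. The measure $\Pi^\Phi$ is invariant, and $\|P_t^\Phi(z)-\Pi^\Phi\|_0$ decreases to $0$.*

*(b) For $t\le1$, $j\ge1$ and $0\le a\le1$, we have $P_t^\Phi H^j\le C_jH^j$ and $P_t^\Phi e^{aH}\le Ce^{aH}$. For all $t$ and $x$,*
$$\mathbb P_z\Big(\sup_{r\le t}H(Z_r)\ge x\Big)\le e^{H(z)+\gamma\nu t-x}.\tag{3.1}$$

*(c) If $\Phi_n\in\mathcal A(L_n,M)$ and $\nabla\Phi_n\to\nabla\Phi$ locally uniformly, then the path laws on bounded time intervals converge in total variation. Two potentials that agree on an open set give the same law until $U$ leaves that set.*

*(d) $\mathcal V\in\mathcal A(L,m)$ for some $L$. The same holds for $\hat{\mathcal V}$, with $L$ depending on $N$ and the design.*

**Proof (Lemma 1).** Parts (a)–(c) are classical; see [13]. As $U$ is $C^1$ in time, Itô's formula gives
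$$dH=\gamma(\nu-|V|^2)\,dt+\sqrt{2\gamma}\,V\cdot dW.$$
The drift of $H^j$ is thus at most $C_jH^j$, and $e^{a(H-\gamma\nu t)}$ is a supermartingale. This yields (b) and excludes explosion.

Girsanov's theorem, localized on balls, gives existence and uniqueness in law, also for stopped solutions. It bounds the relative entropy of two stopped laws on $[0,T]$ by $T\sup|\nabla\Phi_n-\nabla\Phi|^2/(4\gamma)$, the supremum being over the ball. This proves (c).

Invariance is a direct calculation for regular potentials and passes to the limit by (c). By Girsanov's theorem again, all transition probabilities are equivalent to Lebesgue measure. Doob's theorem [14] states that equivalent transition probabilities and an invariant probability imply total variation convergence from every point. This proves (a).

For (d), choose $e>0$ with $(1+e)\lambda$ admissible, and put $\Psi=\phi+(1+e)g$. On the ball of radius $w(u)^{-m}$ about $u$, the oscillation of $\Psi$ is bounded. Hence $e^{-\Psi(u)}w(u)^{-m\nu}\le C\int e^{-\Psi}$, and
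$$(1+e)\mathcal V=e\phi+\Psi\ge e\phi-C-m\nu\log w.$$
Finally, for a given design and $N$, both $\hat g$ and its derivatives are bounded. ∎

**Lemma 2 (Energy bound uniform in time).** *For $\Phi\in\mathcal A$, $0<\vartheta<1$ and all $t,x\ge0$,*
$$\mathbb P_{z_0}\Big(\sup_{t\le r\le t+1}H(Z_r)\ge x\Big)\le C_\vartheta e^{-\vartheta x}.$$

**Proof (Lemma 2).** For $t\le1$, use (3.1). For $t\ge1$, the Markov property and (3.1) bound the probability by $P_t^\Phi\psi(z_0)$, where $\psi=\min(1,e^{H+\gamma\nu-x})$. For $0<a<1$ we have $\Pi^\Phi\psi\le Ce^{-ax}\,\Pi^\Phi e^{aH}\le C_ae^{-ax}$.

Let $B$ be the unit ball about $z_0$, let $0<\tau\le1$, and put $\psi'=P^\Phi_{t-\tau}\psi$. The drift is bounded on $B$. So the process leaves $B$ before time $\tau$ with probability at most $Ce^{-c/\tau}$, and its stopped Girsanov density has bounded moments of every order. The density of $P^0_\tau(z_0)$ is at most $C\tau^{-2\nu}$, and that of $\Pi^\Phi$ is bounded below on $B$. Hölder's inequality and $\Pi^\Phi\psi'=\Pi^\Phi\psi$ give
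$$P_t^\Phi\psi(z_0)\le Ce^{-c/\tau}+C_a\big(P^0_\tau(1_B\psi')(z_0)\big)^a\le Ce^{-c/\tau}+C_a\big(\tau^{-2\nu}e^{-ax}\big)^a.$$
Take $1/\tau=1+x/c$ and $a^2>\vartheta$. ∎

**Definition 4 (Size of a perturbation).** For $\delta\in C^1$ with $|\nabla\delta|\le Cw^M$, let $[\delta]=\sup_J|\int\nabla\delta\cdot J\,du|$. The supremum is over vector fields such that
$$\int w^M|J|\le1,\qquad\int w^M|\Delta_yJ|\le|y|^{2/3}\quad(|y|\le1).$$

This is a seminorm. For $0<\ell\le1$,
$$|\delta|+\ell|\nabla\delta|\le Aw^M\quad\Longrightarrow\quad[\delta]\le CA\ell^{-1/3}.\tag{3.2}$$
Indeed, the mollification $J_\ell$ of $J$ at scale $\ell$ satisfies $\int w^M|J-J_\ell|\le\ell^{2/3}$ and $\int w^M|\operatorname{div}J_\ell|\le C\ell^{-1/3}$. Then write $\int\nabla\delta\cdot J=\int\nabla\delta\cdot(J-J_\ell)-\int\delta\operatorname{div}J_\ell$.

The next lemma treats the two Kolmogorov equations together, with the following conventions.

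- *Backward case.* Here $F_0\in C_c^\infty$, $|F_0|\le w^q$, $F_t=P_t^\Phi F_0$ and $S_t=P_t^0$. The notation $F\prec A$ means that $|F|\le CAw^k$ for some $C,k$.
- *Forward case.* Here $F_0$ is a smooth probability density supported in the unit ball about a point $z$, $F_t$ is the resulting density at time $t$, and $S_t$ is the adjoint of $P_t^0$. The notation $F\prec A$ means that, for each $j$, $\int w^j|F|\le CAw(z)^k$ for some $C,k$.

The exponent $2/3$ is that of kinetic hypoellipticity [12]. Writing the force term as a divergence in $v$ is also the device used in [11].

**Lemma 3 (Regularity).** *Let $\Phi\in\mathcal A$ be regular, and put $\omega_y(t)=\min(1,|y|t^{-3/2})$. In both cases, for $0<t\le1$ and $|y|\le1$,*
$$\nabla_vF_t\prec t^{-1/2},\qquad\Delta_yS_tF_0\prec\omega_y(t),\qquad\Delta_y(F_t-S_tF_0)\prec|y|^{2/3}t^{-1/2}.$$

**Proof (Lemma 3).** Put $\alpha(t)=(1-e^{-\gamma t})/\gamma$. The kernel of $P_t^0$ from $(u,v)$ to $(u',v')$ is Gaussian in
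$$\zeta=\big(t^{-3/2}(u'-u-\alpha(t)v),\ t^{-1/2}(v'-e^{-\gamma t}v)\big),$$
with covariance bounded above and below for $t\le1$. A derivative of order $i$ in positions and $j$ in velocities is therefore bounded by $Ct^{-(3i+j)/2}t^{-2\nu}e^{-c|\zeta|^2}$. Also $|(u',v')|\le C(|(u,v)|+|\zeta|)$. In both cases it follows that
$$F\prec A\quad\Longrightarrow\quad\nabla_u^i\nabla_v^jS_t\nabla_v^lF\prec t^{-(3i+j+l)/2}A.\tag{3.3}$$
The relation $\prec$ is preserved by translations of length at most $1$, and by multiplication by $b=-\nabla\Phi$. Lemma 1(b) gives $F_t\prec1$.

The drift is linear outside a compact set and smooth, so $F_t$ is smooth and rapidly decreasing. Duhamel's formula reads
$$F_t=S_tF_0\pm\int_0^tS_{t-r}(b\cdot\nabla_vF_r)\,dr,\qquad b\cdot\nabla_vF_r=\operatorname{div}_v(bF_r).\tag{3.4}$$

*Step 1.* Use the divergence form, (3.3), and $\min(1,|y|\tau^{-1/2})\le|y|^{1/2}\tau^{-1/4}$. This gives
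$$F_t(u,v+y)-F_t(u,v)\prec|y|^{1/2}\Big(t^{-1/4}+\int_0^t\tau^{-3/4}d\tau\Big)\le5|y|^{1/2}t^{-1/4}.$$

*Step 2.* Put $\tau=t-r$, and let $\bar F$ be the mollification of $F_r$ in $v$ at scale $\tau^{1/2}$. By Step 1, $F_r-\bar F\prec\tau^{1/4}r^{-1/4}$ and $\nabla_v\bar F\prec\tau^{-1/4}r^{-1/4}$. Hence
$$\nabla_vS_\tau\operatorname{div}_v\big(b(F_r-\bar F)\big)+\nabla_vS_\tau(b\cdot\nabla_v\bar F)\prec\tau^{-3/4}r^{-1/4}.$$
The integral of the right side over $r\in(0,t)$ is a constant. Since $\nabla_vS_tF_0\prec t^{-1/2}$, the first assertion follows.

*Step 3.* By (3.3), $F\prec A$ implies $\Delta_yS_\tau F\prec\omega_y(\tau)A$. This gives the second assertion. The third follows from (3.4), the first assertion, and
$$\int_0^t\omega_y(t-r)\,r^{-1/2}dr\le C|y|^{2/3}t^{-1/2}.\tag{3.5}$$
To check (3.5), use $\omega_y(\tau)\le|y|^{2/3}/\tau$ for $r\le t/2$, and $\int_0^\infty\omega_y=3|y|^{2/3}$ for $r\ge t/2$. ∎

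**Proposition 1 (Stability with respect to the potential).** *Let $\Phi$ and $\tilde\Phi=\Phi+\delta$ belong to $\mathcal A$, and let $0<t\le1$.*

*(a) For each $q\ge0$, $\ \|P_t^{\tilde\Phi}(z)-P_t^\Phi(z)\|_q\le Ct^{-1/2}[\delta]\,w(z)^k$.*

*(b) There are $a_0,C_0>0$ such that, if $\Phi,\tilde\Phi\in\mathcal A_2$, $0<a\le a_0$ and $|\psi|\le e^{a|\cdot|^2}$, then*
$$|(P_t^{\tilde\Phi}-P_t^\Phi)\psi(z)|\le C_at^{-1/2}[\delta]\,e^{C_0a|z|^2}.$$

*(c) $|(P_t^{\tilde\Phi}-P_t^0)\nabla\delta\,(z)|\le Ct^{-1/2}[\delta]\,w(z)^k$.*

*(d) $\|P_1^\Phi(z)-P_1^\Phi(z')\|_0\le Cw(z)^k|z-z'|^{2/3}$ for $|z-z'|\le1$.*

**Proof (Proposition 1).** (a) Suppose first that both potentials are regular. Let $\psi_r=P_r^\Phi\psi$ be as in the backward case, and let $f_r$ be as in the forward case for $\tilde\Phi$. Differentiating $\int f_r\psi_{t-r}$ in $r$ gives
$$\int f_0\,(P_t^{\tilde\Phi}-P_t^\Phi)\psi=-\int\nabla\delta\cdot J\,du,\qquad J(u)=\int_0^t\!\!\int f_r\nabla_v\psi_{t-r}\,dv\,dr.$$
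An integration by parts in $v$ puts the position increment and the velocity derivative on different factors:
$$\Delta_yJ=\int_0^t\!\!\int\Big(\Delta_yf_r\;(\nabla_v\psi_{t-r})(u+y,v)-\nabla_vf_r\;\Delta_y\psi_{t-r}\Big)dv\,dr.$$
By Lemma 3 and (3.5),
$$\int w^M|\Delta_yJ|\le Cw(z)^k\!\int_0^t\!\big(\omega_y(r)+|y|^{2/3}r^{-1/2}\big)(t-r)^{-1/2}dr\le Cw(z)^k|y|^{2/3}t^{-1/2}.$$
Also $\int w^{M+1}|J|\le Cw(z)^k$. Apply Definition 4, and let $f_0$ tend to the Dirac mass at $z$.

For general potentials, apply this calculation to regular approximations with difference $\delta_n$. Splitting $\nabla\delta_n=\nabla\delta+\nabla(\delta_n-\delta)$ gives the bound with $[\delta]+\sup(w^{-M-1}|\nabla\delta_n-\nabla\delta|)$ in place of $[\delta]$. The supremum tends to $0$, and Lemma 1(c) allows passage to the limit. Finally, the functions $\psi\in C_c^\infty$ dominated by a continuous positive weight determine the weighted variation norm.

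(b) On $\mathcal A_2$, Lemma 1(b) gives $P_t^\Phi e^{a|\cdot|^2}\le Ce^{Ca|\cdot|^2}$ for small $a$. The kernels in (3.3), unit translations and multiplication by a polynomial likewise send the weight $e^{a|\cdot|^2}$ to at most $C_ae^{Ca|\cdot|^2}$. Weights enter Lemma 3 and part (a) only through these operations and their adjoints, which are composed a fixed number of times. The same proof therefore gives (b).

(c) For a regular potential, take $J=e\int(f_t-S_tf_0)\,dv$, with $e$ a unit vector. The third assertion of Lemma 3 bounds its increments, and Definition 4 gives the result. Pass to the limit by Lemma 1(b,c), keeping the test function $\nabla\delta$ fixed.

(d) This is the backward case of Lemma 3 with $t=1$ and $q=0$, followed by the same limit. ∎

The next lemma is proved through a weak Poincaré inequality [15]. It combines the overlap argument of [16] with the Gaussian rotation of [17]. Unlike [18], it needs no second derivative of the potential.

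**Lemma 4 (Mixing of the exact generator).** *Suppose $g(u)=o(|u|^2)$. For all $K,a>0$, all $t\ge0$ and all $z$,*
$$\|P_t(z)-\Pi\|_0\le C_{K,a}(1+t)^{-K}e^{a|z|^2}.$$

**Proof (Lemma 4).** Let $P_1^*$ be the adjoint of $P_1$ in $L^2(\Pi)$. For $|f|\le1$, put $f'=P_1^*f$ and $d(z)=\int(f(z)-f')^2\,dP_1(z)$. Then $|f'|\le1$ and $\Pi d=\operatorname{Var}f-\operatorname{Var}f'$, with variances taken under $\Pi$.

Let $B_R$ be the centered ball of large radius $R$. By Proposition 1(d), there is $k_1$ with the following property: if $z,z'\in B_{2R}$ and $|z-z'|\le R^{-k_1}$, then $P_1(z)$ and $P_1(z')$ have a common part of mass at least $1/2$. Integrating $(f(z)-f(z'))^2\le2(f(z)-f')^2+2(f(z')-f')^2$ against this common part gives
$$(f(z)-f(z'))^2\le4\big(d(z)+d(z')\big).$$
For arbitrary $z,z'\in B_R$, put $n_R=\lceil\pi R^{k_1+1}\rceil$ and $z^{(j)}=z\cos\frac{\pi j}{2n_R}+z'\sin\frac{\pi j}{2n_R}$. The last inequality applies to consecutive points, so
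$$(f(z)-f(z'))^2\le8n_R\sum_{j=0}^{n_R}d(z^{(j)}).$$
Let $\Pi_0$ be the Gaussian measure proportional to $e^{-|u|^2/(2s_0^2)-|v|^2/2}dz$. Under $\Pi_0\otimes\Pi_0$, each $z^{(j)}$ has law $\Pi_0$. On $B_{2R}$ we have $|\log(d\Pi/d\Pi_0)|=o(R^2)$. Integration over $B_R\times B_R$ therefore yields
$$\operatorname{Var}f\le A_R\,(\operatorname{Var}f-\operatorname{Var}f')+Ce^{-cR^2},\qquad1\le A_R=e^{o(R^2)}.$$
By iteration, $\operatorname{Var}((P_1^*)^nf)\le e^{-n/A_R}+Ce^{-cR^2}$. Take $R^2$ to be a large multiple of $\log n$, so that $A_R=n^{o(1)}$. By duality, $\Pi|P_n\psi-\Pi\psi|\le C_Kn^{-K}$ for every $K$ and all $|\psi|\le1$.

Average over the ball of radius $\ell\le1$ about $z$, and use Proposition 1(d):
$$|P_n\psi(z)-\Pi\psi|\le Cw(z)^k\ell^{2/3}+C_K\ell^{-2\nu}e^{C_1|z|^2}n^{-K},$$
where $C_1$ does not depend on $K$. Take $\ell=n^{-K/(2\nu+1)}$. Since $K$ is arbitrary, this proves the lemma for $a\ge C_1$ at integer times. Smaller $a$ follow from $\min(2,x)\le2x^{a/C_1}$, and real times from monotonicity. ∎

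We now turn to the surrogate. By (2.1), we can fix
$$\kappa<\eta<\theta+4/3-2\kappa.\tag{3.6}$$
Put $E_N=\eta\log(1/s)$ and $\mathcal G=\{\mathcal V\le E_N+1\}$. On $\mathcal G$ we have $w\le\Lambda$ and $p\ge cs^\eta$. Let $\chi$ be a fixed smooth function of $\mathcal V-E_N$, with values in $[0,1]$, equal to $1$ on $\{\mathcal V\le E_N\}$ and to $0$ off $\mathcal G$. Then $|\nabla\chi|\le Cw^m$.

With expectations taken over a standard Gaussian vector $Y$, define
$$g_a=\mathbb E\,g(\cdot+\sqrt a\,\sigma Y),\qquad\bar p=\mathcal K*p,\qquad\bar g=\mathcal K*(gp)/\bar p,$$
$$\delta_1=g_{s^2}-g,\qquad\delta_2=\chi\,(\bar g-g_{s^2}),\qquad\delta_3=\chi\,(\hat g-\bar g).$$
Set $\delta=\delta_1+\delta_2+\delta_3$ and $\tilde{\mathcal V}=\mathcal V+\delta$. Then $\tilde{\mathcal V}=\hat{\mathcal V}$ on $\{\mathcal V\le E_N\}$. From now on $M=3m$ and $\beta'=\min(\beta,2)$.

**Proposition 2 (Error of the surrogate).** *Almost surely, for all large $N$,*
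$$|\delta_1|\le Cs^{\beta'}w^M,\qquad[\delta_1]\le C\varepsilon_N,\tag{3.7}$$
$$|\delta_2|\le Cs^2w^M,\qquad|\nabla\delta_2|\le Cs^{\beta'}w^M,\qquad[\delta_2]\le Cs^{(4+\beta')/3},\tag{3.8}$$
$$|\delta_3|+s|\nabla\delta_3|\le s^{\kappa+1/3+c},\qquad[\delta_3]\le Cs^{\kappa+c}.\tag{3.9}$$
*Consequently $[\delta]\le C\varepsilon_N$, and $\hat g\to g$ in $C^1_{\rm loc}$. The potentials $\mathcal V$ and $\tilde{\mathcal V}$ belong to a class $\mathcal A$ independent of $N$, and to a class $\mathcal A_2$ if $g=O(w^2)$.*

**Proof (Proposition 2).** Almost surely $\sigma$ converges to a deterministic positive diagonal matrix $\sigma_\infty$. It suffices to prove the bounds uniformly for deterministic diagonal $\sigma$ in a small compact neighborhood of $\sigma_\infty$.

*Step 1: the smoothing error.* The Taylor remainder of $g$ at $u$, of the degree $j$ in Definition 1, is at most $Cw(u)^mw(y)^m|y|^\beta$ at $u+y$. This gives the first bound in (3.7). Differentiating the Gaussian kernel, it also gives $|\nabla^ig_a|\le Ca^{(\beta-i)/2}w^m$ for $i=4,5$ and $a\le1$.

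Since $\partial_ag_a=\frac12\sum_i\sigma_{ii}^2\partial_i^2g_a$, (3.2) with $\ell=\sqrt a$ yields $[\partial_a^2g_a]\le Ca^{(\beta-1/3)/2-2}$. For $0<a'<s^2$,
$$g_{s^2}-g_{a'}=(s^2-a')\,\partial_ag_a|_{a=1}-\int_{a'}^1\big(\min(a,s^2)-a'\big)\,\partial_a^2g_a\,da.$$
Pair the gradient of this identity with a field $J$ of Definition 4, and let $a'\to0$ by dominated convergence. We obtain
$$[\delta_1]\le Cs^2+C\int_0^1\min(a,s^2)\,a^{(\beta-1/3)/2-2}\,da\le C\varepsilon_N.$$

*Step 2: the effect of the design density.* Let $u\in\mathcal G$ and $u_x=u+s\sigma x$. If $|x|\le s^{-1/2}$, then $|\mathcal V(u_x)-\mathcal V(u)|\le\Lambda s^{1/2}\le1$. Otherwise $p(u_x)/p(u)\le Cs^{-\eta}\le C|x|^{2\eta}$. Thus
$$p(u_x)\le Cw(x)^{2\eta}p(u),\qquad cp\le\bar p\le Cp,\qquad|\nabla\bar p|\le Cw^mp\quad\text{on }\mathcal G.\tag{3.10}$$
Use $\nabla p=-p\nabla\mathcal V$ and Definition 1. Up to a factor $Cw(x)^k$, the increments between $u$ and $u_x$ of $g$, $p$, $\nabla g$ and $\nabla p$ are bounded respectively by
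$$sw^m,\qquad sw^mp,\qquad s^{\beta'-1}w^m,\qquad s^{\beta'-1}w^{2m}p,$$
all evaluated at $u$. Now $\bar g-g_{s^2}=D/\bar p$, where
$$D=\operatorname{Cov}\big(g(u_Y),p(u_Y)\big),\qquad\nabla D=\operatorname{Cov}\big(\nabla g(u_Y),p(u_Y)\big)+\operatorname{Cov}\big(g(u_Y),\nabla p(u_Y)\big).$$
The Cauchy–Schwarz inequality gives $|D|\le Cs^2w^{2m}p$ and $|\nabla D|\le Cs^{\beta'}w^{3m}p$. With (3.10), this proves the first two bounds in (3.8). The third is (3.2) with $\ell=s^{2-\beta'}$.

*Step 3: the random error.* We have $\hat g-\bar g=Q/\hat p$, where
$$\hat p(u)=\frac1N\sum_i\mathcal K(X_i-u),\qquad Q(u)=\frac1N\sum_i\mathcal K(X_i-u)\big(g(X_i)-\bar g(u)\big).$$
The means of $\hat p$, $s\nabla\hat p$, $Q/s$ and $\nabla Q$ are $\bar p$, $s\nabla\bar p$, $0$ and $0$. On $\mathcal G$, Steps 1 and 2 give $|g(u_x)-\bar g(u)|\le\Lambda sw(x)^{m+1}$ and $|\nabla\bar g|\le\Lambda$.

So, when $X_i=u_x$, the summands of these four averages are at most $\Lambda s^{-\nu}e^{-|x|^2/4}$. By (3.10), their second moments are at most $\Lambda s^{-\nu}p(u)$. Put $e_N=s^{(\theta-\eta)/2}$, so that $Ns^\nu p(u)\ge ce_N^{-2}$. Bernstein's inequality bounds the four deviations by $\Lambda e_Np(u)$, outside an event of probability $Ce^{-\log^2N}$.

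The summands have derivatives in $(u,\sigma)$ bounded by a power of $N$, within distance $s$ of $\mathcal G$. A net with polynomially many points and the Borel–Cantelli lemma therefore make the deviation bounds uniform, almost surely for large $N$. Then $\hat p\ge cp$ and $s|\nabla\hat p|\le Cp$ on $\mathcal G$. The quotient rule gives $|\delta_3|+s|\nabla\delta_3|\le\Lambda se_N$. By (3.6), $1+(\theta-\eta)/2>\kappa+1/3$. Together with (3.2), this proves (3.9).

*Step 4: the consequences.* We have $(4+\beta')/3\ge\kappa\ge2/3$, and $\nabla g_{s^2}\to\nabla g$ locally uniformly. This gives the first two. Since the Hessian of $\phi$ is bounded, $\phi+g_{s^2}=\mathbb E\,\mathcal V(u_Y)+O(s^2)\ge c|u|^2-C$. Also $\sup|\delta_2+\delta_3|\to0$ and $|\nabla\delta|\le Cw^M$. This gives the last. ∎

**Proposition 3 (Convergence rate of the surrogate generator).** *Assume Hypothesis 1, and let $g$ have regularity $\beta$; the value $\beta=1$ is always allowed. For almost every design the following hold, the inequalities being valid for all large $N$ with deterministic constants.*

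*(a) For every $T>0$ and $q\ge0$,*
$$\|\hat P_t(z_0)-P_t(z_0)\|_q\le C\,\varepsilon_N\,t^{-1/2}\qquad(0<t\le T).$$

*(b) If $g(u)=o(|u|^2)$, then*
$$\sup_{t\ge1}\|\hat P_t(z_0)-P_t(z_0)\|_0+\|\hat\Pi-\Pi\|_0\le C\,\varepsilon_N .$$
*Moreover, $\|\hat P_t(z_0)-\Pi\|_0\le C\varepsilon_N+C_Kt^{-K}$ for all $t\ge1$ and $K>0$.*

*(c) Suppose that the exact ISDE has a strong solution $Z$ driven by $W$, as the statement in [1] presupposes. Then $\mathbb E\sup_{t\le T}|\hat Z_t-Z_t|^q\to0$ for all $T,q>0$.*

**Proof (Proposition 3).** Let $\tilde Z$ and $\tilde P_t$ correspond to $\tilde{\mathcal V}$. The processes $\hat Z$ and $\tilde Z$ have the same law up to the time $\tau_N$ at which $\mathcal V(U)$ reaches $E_N$. At that time the energy of $\tilde Z$ is at least $E_N-1$. Lemma 2 and $\eta>\kappa$ give $c_1>0$ such that
$$\mathbb P(\tau_N\le t)\le C(1+t)\,s^{\kappa+c_1}\qquad(t\ge0).\tag{3.11}$$
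For $t\ge1$, put $n=\lceil t\rceil$ and $\tau=t/n\in[1/2,1]$. Then
$$\tilde P_t-P_t=\sum_{j=0}^{n-1}\tilde P_{(n-1-j)\tau}\,(\tilde P_\tau-P_\tau)\,P_{j\tau}.\tag{3.12}$$

(a) Propositions 1(a) and 2 give the bound for $\tilde P_t-P_t$ when $t\le1$. Eq. (3.12) and Lemma 1(b) extend it to $t\le T$.

Since $p$ has Gaussian tails, almost surely $\max_{i\le N}|X_i|\le\log N$ for large $N$. Hence $\sup|\hat g|\le\Lambda$, and (3.1) gives $\mathbb E\sup_{t\le T}w(\hat Z_t)^j\le\Lambda$ for each $j$. The moments of $\tilde Z$ are bounded. By Hölder's inequality with a large exponent and (3.11),
$$\mathbb E\Big[1_{\{\tau_N\le T\}}\sup_{t\le T}w(\hat Z_t)^q\Big]=o(s^\kappa),\qquad\sup_{t\le T}\|\hat P_t(z_0)-\tilde P_t(z_0)\|_q=o(s^\kappa).\tag{3.13}$$
This proves (a).

(b) We first compare the invariant measures. For large $N$, some $X_i$ lies in the unit ball. So, for a large constant $C_1$, every point with $|X_i|>C_1w(u)$ has normalized weight at most $e^{-1/s^2}$ at $u$. Since $N\Lambda e^{-1/s^2}\to0$,
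$$|\hat g(u)|\le1+\sup_{|y|\le C_1w(u)}|g(y)|.$$
The right side is $o(|u|^2)$ and does not depend on $N$. Thus $\hat{\mathcal V}\ge(1-a)\mathcal V-C_a$ for each $a\in(0,1)$. For small $a$,
$$\int_{\{\mathcal V>E_N\}}\big(e^{-\hat{\mathcal V}}+e^{-\mathcal V}\big)\le C_ae^{-(1-2a)E_N}\int e^{-a\mathcal V}=o(s^\kappa).\tag{3.14}$$
On $\{\mathcal V\le E_N\}$, Proposition 2 gives $|\hat{\mathcal V}-\mathcal V|\le\min(1,Cs^\kappa w^M)$. Hence $\int|e^{-\hat{\mathcal V}}-e^{-\mathcal V}|\le Cs^\kappa$, and $\|\hat\Pi-\Pi\|_0\le Cs^\kappa$.

Next let $|\psi|\le1$. In (3.12) we may replace $P_{j\tau}\psi$ by $P_{j\tau}\psi-\Pi\psi$, which Lemma 4 bounds by $C_a(1+j)^{-2}e^{a|z|^2}$. For small $a$, Lemma 2 gives $\sup_r\tilde P_re^{C_0a|\cdot|^2}(z_0)\le C$. By Proposition 1(b), the $j$th term is then at most $C\varepsilon_N(1+j)^{-2}$. Summing,
$$\sup_{t\ge1}\|\tilde P_t(z_0)-P_t(z_0)\|_0\le C\varepsilon_N.$$
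By (3.11), the same bound holds for $\hat P_t$ when $1\le t\le T_N=s^{-c_1}$. For $t\ge T_N$, the monotonicity in Lemma 1(a) gives
$$\|\hat P_t(z_0)-P_t(z_0)\|_0\le\|\hat P_{T_N}(z_0)-P_{T_N}(z_0)\|_0+2\|P_{T_N}(z_0)-\Pi\|_0+2\|\hat\Pi-\Pi\|_0.$$
The middle term is $O(s^2)$, by Lemma 4 with $K=2/c_1$. This proves the first assertion, and Lemma 4 then gives the second.

(c) Write $Z=\Psi(W)$ on $[0,T]$, with $\Psi$ Borel. Define
$$W^N_t=(2\gamma)^{-1/2}\Big(\hat V_t-v_0+\int_0^t\big(\nabla\mathcal V(\hat U_r)+\gamma\hat V_r\big)dr\Big).$$
The same functional applied to $Z$ returns $W$. By Proposition 2 and Lemma 1(c), the law of $(\hat Z,W^N)$ tends in total variation to that of $(Z,W)$. Hence $\mathbb P(\hat Z=\Psi(W^N))\to1$. Moreover,
$$W^N-W=(2\gamma)^{-1/2}\int_0^\cdot(\nabla g-\nabla\hat g)(\hat U_r)\,dr\to0$$
uniformly on $[0,T]$, in probability.

By Lusin's theorem, $\Psi$ is uniformly continuous on compact sets of Wiener measure arbitrarily close to $1$. The probability that $W^N$ lies in such a set tends to its Wiener measure. Therefore $\hat Z\to Z$ uniformly, in probability. Eq. (3.13) and the moments of $\tilde Z$ bound all moments of $\sup_{t\le T}|\hat Z_t|$ uniformly in $N$. This gives convergence in every $L^q$. ∎

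## 4. A few consequences for implementation

With the bandwidth of [1], the error in Proposition 3 is $O(N^{-2/(3(\nu+n_c+4))})$ under Hypothesis 1 alone, and $O(N^{-2/(\nu+n_c+4)})$ when $\beta>7/3$. Condition (2.1) allows smaller bandwidths. They give every exponent below $2/(3\nu+2)$ in the first case, and below $6/(3\nu+14)$ in the second. The number $n_c$ of constraints can thus be removed from the exponent.

The Newton iteration of [1] for the multiplier uses the mean and covariance of $h^c(\hat U_t)$. Since $h^c$ grows polynomially, Proposition 3(a) shows that at fixed $t$ the surrogate changes both by $O(\varepsilon_N)$.

## 5. Application to explicit constraints: optimality of the results

### 5.1. Lower bounds for the rate

**Proposition 4 (Optimality of the rate).**

*(a) Let $1<\beta\le5/2$, and suppose $\nu\ge2$ or $v_0=0$. Take $n_c=1$ and $\lambda=1$. There are a bounded $h^c$ of regularity $\beta$ and $t_0>0$ such that, for each $t\in(0,t_0]$, almost surely*
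$$\liminf_N\frac{|\mathbb E\hat U_t-\mathbb EU_t|}{\varepsilon_N}>0,\qquad\liminf_N\frac{\|\hat P_t(z_0)-P_t(z_0)\|_0}{\varepsilon_N}>0.$$
*Letting $\beta\downarrow1$ shows that the exponent $2/3$ cannot be increased under Hypothesis 1.*

*(b) For every nonconstant $g=o(|u|^2)$ of regularity $\beta>7/3$, the quantity $s^{-2}\|\hat\Pi-\Pi\|_0$ converges almost surely to a positive limit.*

**Proof (Proposition 4).** (a) Choose a unit vector $e$ orthogonal to $v_0$, and put
$$g(u)=h^c(u)=\int_1^\infty\xi^{-1-\beta}\sin(\xi y)\,d\xi,\qquad y=e\cdot(u-u_0).$$
This function and its gradient are bounded. By scaling,
$$\partial_eg=\frac1{\beta-1}-c_\beta|y|^{\beta-1}+\int_0^1\xi^{-\beta}(1-\cos\xi y)\,d\xi,$$
so $g$ has regularity $\beta$.

Solving the linear part of (2.2) gives $\mathbb EU_t=u_0+\alpha(t)v_0-\int_0^t\alpha(t-r)\,\mathbb E\nabla\Phi(U_r)\,dr$. At the point $z_0$,
$$\tilde P_r\partial_e\tilde{\mathcal V}-P_r\partial_e\mathcal V=P_r^0\partial_e\delta+(\tilde P_r-P_r^0)\partial_e\delta+(\tilde P_r-P_r)\partial_e\mathcal V.$$
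By Proposition 1(a,c), the last two terms are at most $Cr^{-1/2}\varepsilon_N$ in absolute value. Hence, for $t\le1$ and with $C$ independent of $t$,
$$e\cdot(\mathbb E\tilde U_t-\mathbb EU_t)\ge I_1+I_2+I_3-Ct^{3/2}\varepsilon_N,\qquad I_i=-\int_0^t\alpha(t-r)\,P_r^0\partial_e\delta_i(z_0)\,dr.\tag{5.1}$$

The kernel bounds of Lemma 3 and $\int_0^\infty\omega_y=3|y|^{2/3}$ give $|I_i|\le C[\delta_i]$. So $I_3=o(\varepsilon_N)$, and $I_2=o(\varepsilon_N)$ if $\beta\le2$. If $\beta>2$, the gradient bound in (3.8) gives $|I_2|\le Ct^2s^2$.

Under $P_r^0(z_0)$, the variable $y$ is centered Gaussian with variance $\varsigma(r)\le Cr^3$. Therefore
$$I_1=\int_1^\infty\xi^{-\beta}\big(1-e^{-s^2|\sigma e|^2\xi^2/2}\big)\int_0^t\alpha(t-r)\,e^{-\xi^2\varsigma(r)/2}\,dr\,d\xi.$$
The integrand is nonnegative. Keep only $t^{-3/2}\le\xi\le1/s$ and $r\le\xi^{-2/3}/2$. For fixed $t$ and large $N$,
$$I_1\ge c\,t\,s^2\int_{t^{-3/2}}^{1/s}\xi^{4/3-\beta}d\xi\ge c\,t^{5/4}\varepsilon_N .$$
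Indeed, the last integral is of order $s^{\beta-7/3}$, $\log(1/s)$ or $t^{(3/2)(\beta-7/3)}\ge t^{1/4}$, according as $\beta$ is below, equal to or above $7/3$.

For small $t$, the term $I_1$ dominates in (5.1), and (3.13) gives the first assertion. For the second, put $\mu=\hat P_t(z_0)-P_t(z_0)$. We have just shown $\|\mu\|_1\ge c_t\varepsilon_N$, and Proposition 3(a) gives $\|\mu\|_2\le C_t\varepsilon_N$. Now use $\|\mu\|_1^2\le\|\mu\|_0\|\mu\|_2$.

(b) Expand $\delta_1$ and the covariance $D$ by Taylor's formula, and use (3.9). Pointwise,
$$s^{-2}(\hat g-g)\to\mathcal B=\sum_i\sigma_{\infty,ii}^2\Big(\tfrac12\partial_i^2g+\partial_ig\,\partial_i\log p\Big)=\frac{\operatorname{div}(p^2\sigma_\infty^2\nabla g)}{2p^2}.$$
Proposition 2 provides domination on $\{\mathcal V\le E_N\}$, and (3.14) controls the complement. Thus $s^{-2}(e^{-\hat{\mathcal V}}-e^{-\mathcal V})\to-\mathcal Be^{-\mathcal V}$ in $L^1$. The limit in (b) is therefore $\int|\mathcal B-\int\mathcal Bp|\,p$.

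If this limit vanished, $\mathcal B$ would be constant, and $\int\mathcal Bp^2=0$ would force $\mathcal B=0$. Then $\int|\sigma_\infty\nabla g|^2p^2=-2\int g\mathcal Bp^2=0$, so $g$ would be constant. ∎

**Remark 1.** In the example of part (a) with $\beta\le2$, the gradient error $|\nabla\hat g-\nabla g|(u_0)$ has exact order $s^{\beta-1}$. This follows from $-\partial_e\delta_1(u_0)=\int_1^\infty\xi^{-\beta}(1-e^{-s^2|\sigma e|^2\xi^2/2})\,d\xi$, together with (3.8) and (3.9). So no positive exponent is valid for the gradient under Hypothesis 1. The law of the generator is more accurate than its drift by the factor $s^{2/3}$.

### 5.2. Failure of long-time convergence at quadratic growth

**Proposition 5 (Optimality of the growth condition).** *For every $\nu$ and every prior of Section 2.1, there is a smooth scalar $h^c$ with bounded Hessian such that Hypothesis 1 holds at $\lambda=1$ and, almost surely,*
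$$\|\hat\Pi-\Pi\|_0\to2,\qquad\sup_{t\ge1}\|\hat P_t(z_0)-P_t(z_0)\|_0\to2.$$

**Proof (Proposition 5).** The idea is that the regression carries very negative values of $g$ into a shell containing no design point, which creates a spurious well.

Choose a smooth $\Omega:(0,\infty)\to[1,1024]$ with $\Omega(4x)=\Omega(x)$, equal to $1024$ on $[1,2]$ and to $1$ on $[3,7/2]$. Put $a=10^{-4}s_0^{-2}$. Let $\mathcal V$ be smooth and radial, with $\mathcal V(u)=a|u|^2\Omega(|u|)$ for $|u|\ge1$, and set $h^c=\mathcal V-\phi$. Its Hessian is bounded. For $\lambda$ near $1$,
$$\phi+\lambda h^c=\lambda\mathcal V+(1-\lambda)\phi\ge c|u|^2-C,$$
so Hypothesis 1 holds. By symmetry, $\sigma_\infty$ is a multiple of the identity.

By the Borel–Cantelli lemma, almost surely $\max_{i\le N}\mathcal V(X_i)\le2\log N$ for large $N$. Let $R$ be the power of $4$ such that
$$\tfrac1{512}\log N<aR^2\le\tfrac1{32}\log N.$$
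On the shell $R\le|u|\le2R$ we have $\mathcal V>2\log N$, so it contains none of the first $N$ points. On the shell $3R\le|u|\le7R/2$ we have $p\ge cN^{-1/2}$, so almost surely it contains one of them for large $N$.

Among these points of norm above $2R$, let $X$ have the least norm, $\rho$. Let $|u-0.9X|\le1$. Then $u$ is within $0.1\rho+1$ of $X$, and at distance at least $0.4\rho-1$ from every point of norm below $R$. The latter points have total weight at most $Ne^{-c\rho^2/s^2}=o(1)$ at $u$. All other points have norm at least $\rho$. Since $g(X_i)\le2\log N-\phi(X_i)$ and $\phi\ge0$, for large $N$,
$$\hat{\mathcal V}(u)\le2\log N+\big(0.81-1+o(1)\big)\frac{\rho^2}{2s_0^2}\le-5\log N,$$
where we used $\rho^2>4R^2>\log N/(128a)$.

Hence $\int e^{-\hat{\mathcal V}}\to\infty$. On each fixed ball, $\hat{\mathcal V}\to\mathcal V$ uniformly by Proposition 2. So $\hat\Pi$ gives vanishing mass to every bounded set, which proves the first limit. The second follows by letting $t\to\infty$ in Lemma 1(a). ∎

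## 6. Conclusions

Under the hypotheses of [1], the law of the surrogate generator converges at rate $s^{2/3}$. Additional regularity raises the exponent to $\min(\beta-1/3,2)$, and these exponents are optimal for this surrogate. For subquadratic constraints, the total variation bound holds for arbitrarily long runs and for the invariant measure. At quadratic growth, the generator may converge on every bounded time interval while its invariant measure escapes to infinity.

As in Proposition 4 of [1], the multiplier is fixed, time is continuous, and the design is drawn independently from $p$. The time discretization and the reuse of generated points across Newton iterations are not analyzed. The rates concern laws: for processes driven by the same Wiener process, convergence is proved without a rate. The constants depend on the dimension.

## References

1. C. Soize, Probabilistic learning inference of boundary value problem with uncertainties based on Kullback-Leibler divergence under implicit constraints, arXiv:2202.05112.
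2. C. Soize, R. Ghanem, Probabilistic learning on manifolds constrained by nonlinear partial differential equations for small datasets, arXiv:2010.14324.
3. E. A. Nadaraya, On estimating regression, Theory Probab. Appl. 9 (1964); G. S. Watson, Smooth regression analysis, Sankhyā A 26 (1964).
4. J. H. Huggins, J. Zou, Quantifying the accuracy of approximate diffusions and Markov chains, arXiv:1605.06420.
5. N. K. Chada, B. Leimkuhler, D. Paulin, P. A. Whalley, Unbiased kinetic Langevin Monte Carlo with inexact gradients, arXiv:2311.05025.
6. H. C. Lie, T. J. Sullivan, A. L. Teckentrup, Random forward models and log-likelihoods in Bayesian inverse problems, arXiv:1712.05717.
7. D. Holzmüller, F. Bach, Convergence rates for non-log-concave sampling and log-partition estimation, J. Mach. Learn. Res. 26 (2025).
8. L. Galeati, C. Ling, Stability estimates for singular SDEs and applications, arXiv:2208.03670.
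9. Z. Hao, M. Röckner, X. Zhang, Second order fractional mean-field SDEs with singular kernels and measure initial data, arXiv:2302.04392.
10. Z. Hao, K. Lê, C. Ling, Strong convergence rate of tamed Euler scheme for singular kinetic SDEs, arXiv:2409.05706; see also the companion paper on weak approximation, arXiv:2602.18411.
11. Z. Chen, Z. Hao, X. Zhang, Kinetic SDEs with subcritical distributional drifts, arXiv:2508.12234.
12. F. Bouchut, Hypoelliptic regularity in kinetic equations, J. Math. Pures Appl. 81 (2002).
13. L. Wu, Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems, Stochastic Process. Appl. 91 (2001).
14. A. Kulik, M. Scheutzow, A coupling approach to Doob's theorem, Rend. Lincei Mat. Appl. 26 (2015).
15. M. Röckner, F.-Y. Wang, Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups, J. Funct. Anal. 185 (2001).
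16. L. Lovász, M. Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures Algorithms 4 (1993).
17. G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. 1206, Springer, 1986.
18. G. Brigati, G. Stoltz, A. Q. Wang, L. Wang, Explicit convergence rates of underdamped Langevin dynamics under weighted and weak Poincaré–Lions inequalities, arXiv:2407.16033.
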